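# Learning Markov Boundaries without Faithfulness from Tests of Nearly Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for learning the Markov boundary of a variable that is correct under the intersection and composition properties. The size of its conditioning sets is governed by the topology of the domain, and is one for a tree however large the boundary is. On every distribution faithful to an undirected graph, no constraint-based algorithm with the same guarantee can use smaller conditioning sets. On every distribution faithful to a directed acyclic graph, none can save more than one variable, and we determine the optimal size to within one from the graph. We also show that intersection cannot be dropped. Under composition alone, it may be necessary to condition on all the remaining variables, even in a binary network with at most two parents per node.

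*Key words:* Markov boundaries, compositional graphoids, low-order independence tests, feature subset selection

## 1 Introduction

Feature subset selection seeks a small set of features that predicts a target variable $T$ as well as all the features together. A Markov boundary (MB) of $T$ is a minimal such set, because $T$ is independent of the other features given it. MBs are commonly learnt with independence tests. The number of instances that a reliable test requires grows exponentially with its *order*, i.e. the size of its conditioning set. When instances are scarce, an algorithm is therefore useful only if its tests have low order.

Peña, Nilsson, Björkegren and Tegnér [10] prove two complementary results. Their algorithm PCMB is correct under the faithfulness assumption, and it is data efficient: the order it needs depends on the topology of the network and not on the size of the MB. The algorithm IAMB [16] is correct under the much weaker composition property, but it conditions on essentially the whole MB. They leave open whether the two advantages can be combined.

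We split this problem into three questions. First, can faithfulness be relaxed without losing data efficiency? In Section 4 we present the separator based Markov boundary algorithm (SepMB), which is correct whenever intersection and composition hold. The order it needs is at most the largest number of disjoint paths between $T$ and another node of the Markov network, and it needs no prior bound on this number.

Second, how low can the order be? In Section 5 we define a parameter $\nu$ of a directed acyclic graph. On every distribution faithful to the graph, any test-based algorithm with the guarantee of SepMB needs order $\nu$, and SepMB needs at most $\nu+1$. On distributions faithful to an undirected graph, SepMB is exactly optimal. Theorem 13 collects these statements and is our main result.

Third, is composition alone enough? Section 6 shows that it is not. We begin with the definitions and published results that the proofs use.

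## 2 Preliminaries

Let $p$ be a distribution over a set $\mathbf U$ of $n$ random variables, each with finitely many states, and let $T\in\mathbf U$. Juxtaposition of variables or sets denotes union. The statement $\mathbf X\perp\mathbf Y|\mathbf Z$ means that $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$. Every distribution satisfies symmetry, decomposition, weak union and contraction [9]. We call $p$ a *compositional graphoid* if it also satisfies

- intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}$ and $\mathbf X\perp\mathbf W|\mathbf{ZY}$ imply $\mathbf X\perp\mathbf{YW}|\mathbf Z$;
- composition: $\mathbf X\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\mathbf W|\mathbf Z$ imply $\mathbf X\perp\mathbf{YW}|\mathbf Z$.

Both properties pass to marginals, and strictly positive distributions satisfy intersection.

Composition need only be checked for single variables. Indeed, suppose that all the pairs in $\mathbf X\times\mathbf Y$ are independent given $\mathbf Z$. By the single-variable case and weak union, the remaining pairs stay independent when one variable of $\mathbf{XY}$ is moved into $\mathbf Z$. Induction and contraction then give $\mathbf X\perp\mathbf Y|\mathbf Z$.

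A *Markov blanket* of $T$ is a set $\mathbf B\subseteq\mathbf U\setminus T$ with $T\perp(\mathbf U\setminus T\mathbf B)|\mathbf B$. A MB is a minimal Markov blanket. For $\mathbf W\subseteq\mathbf U$, let $H_{\mathbf W}$ be the undirected graph (UG) over $\mathbf W$ in which $X$ and $Y$ are adjacent iff $X\not\perp Y|\mathbf W\setminus XY$. The *Markov network* of $p$ is $H=H_{\mathbf U}$.

We also use directed acyclic graphs (DAGs) and graphs with both directed and bidirected edges. We write $Pa(X)$ for the parents of $X$, $ND(X)$ for its non-descendants other than $X$, and $An(\mathbf X)$ for $\mathbf X$ together with its ancestors. A set is *ancestral* if it contains its ancestors. A *collider* on a walk is an occurrence of a node at which two arrowheads meet. A walk is *open* given $\mathbf Z$ if its colliders are in $\mathbf Z$ and its other nodes are not. The set $\mathbf Z$ *separates* $\mathbf X$ and $\mathbf Y$ if no open walk joins them. This is the walk form of d-separation and m-separation.

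A *maximal ancestral graph* (MAG) is such a graph with no directed cycle, no bidirected edge between a node and one of its ancestors, and a separating set for every non-adjacent pair. Every DAG is a MAG. We write $M[\mathbf W]$ for an induced subgraph. The *moral graph* $M^m$ is the UG that joins two nodes iff $M$ has a path between them whose interior nodes are all colliders. Given a MAG $M$, let $J_{\mathbf W}$ be the UG over $\mathbf W$ that joins $X$ and $Y$ iff $\mathbf W\setminus XY$ does not separate them in $M$.

A distribution is *faithful* to a graph if its independencies are exactly the separations of the graph. Two distributions or graphs are *$q$-equivalent* if they agree on all the statements $X\perp Y|\mathbf Z$ with $X,Y$ single variables and $|\mathbf Z|\le q$.

The next five theorems are known. Theorem 1 is in [9], Theorem 2 in [11,12], Theorem 3 in [18], Theorem 4 in [4], and the two parts of Theorem 5 in [8] and [3].

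**Theorem 1** *If $p$ satisfies intersection, then separation in $H_{\mathbf W}$ implies independence in $p$. Moreover, $T$ has a unique MB, $MB(T)$, which consists of its neighbors in $H$.*

**Theorem 2** *Let $M$ be a MAG.*

*(i) $\mathbf Z$ separates $\mathbf X$ and $\mathbf Y$ in $M$ iff it separates them in $M[An(\mathbf{XYZ})]^m$.*

*(ii) The separations of $M$ satisfy the six properties above. Those that involve only nodes of $\mathbf W$ are the separations of some MAG over $\mathbf W$.*

*(iii) If a compositional graphoid satisfies $X\perp Y|An(XY)\setminus XY$ for all non-adjacent $X$ and $Y$, then every separation of $M$ is an independence in it.*

Part (i) has two consequences that we use often. If $\mathbf W$ is ancestral, then $J_{\mathbf W}=M[\mathbf W]^m$. If $\mathbf Z$ separates $X$ and $Y$, then so does $\mathbf Z\cap An(XY)$.

**Theorem 3** *Given the adjacencies of a MAG and one separating set for each non-adjacent pair, a MAG with the same separations can be computed in polynomial time. In particular, these data determine all the separations.*

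The *$q$-closure* of a DAG $G$ joins two nodes iff no set of at most $q$ nodes separates them in $G$. The edge points from ancestor to descendant if the nodes are so related in $G$, and is bidirected otherwise. Thus, the $q$-closure contains $G$ and has the same ancestral sets.

**Theorem 4** *The $q$-closure of a DAG $G$ is a MAG that is $q$-equivalent to $G$.*

**Theorem 5** *(i) For any DAG $G$ and any state spaces with at least two states each, the strictly positive distributions faithful to $G$ are dense among those that factorize according to $G$.*

*(ii) For any UG, the distribution on $\{-1,1\}^n$ proportional to $\exp(\sum\beta_{XY}xy)$, with a coefficient $\beta_{XY}>0$ for each edge, is faithful to the UG.*

Compositional graphoids thus include the distributions faithful to a DAG and all their marginals. They also include the distributions faithful to a UG. Section 4 uses only the six properties, so it applies to non-singular Gaussian distributions as well, whether faithful or not.

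## 3 Previous Work on Learning MBs with Low-Order Tests

In this section we review the closest algorithms and state what we take from them. As in [10], tests are called correct if they return the true (in)dependence in $p$.

### 3.1 IAMB and PCMB

IAMB grows a set until no further variable depends on $T$ given the set, and then prunes it. Its assumptions were weakened further in [7,15], and the same strategy is used for compositional graphoids in [2]. These algorithms still condition on the whole candidate boundary.

PCMB avoids this by finding the parents and children of $T$ first and the other parents of the children afterwards. However, it can fail on a compositional graphoid. Let $T,X,E_1,E_2$ be independent standard Gaussian variables, and observe $T$, $X$, $C_1=T+X+E_1$ and $C_2=T-X+E_2$. The two interactions between $T$ and $X$ cancel, so $MB(T)=\{C_1,C_2\}$. Yet $T\perp X$ and $T\not\perp X|C_1$, and on this evidence PCMB outputs $X$ too.

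### 3.2 Algorithms for Markov Networks

Korhonen, Fomin and Parviainen [5] show that, under faithfulness to a UG, the order needed to learn the UG is its maximum pairwise connectivity. Soh and Tatikonda [13] learn unfaithful Gaussian models, assuming that all non-adjacent pairs have small separators. They recognize a separator from the connected components of the pairwise dependencies given it. Our function GetCut combines their test with a local form of the stopping rule in [5]. Our lower bound for UGs adapts the edge deletion argument in [5].

Wu, Srikant and Ni [17] and Lee, Krishnamoorthy and Piatkowski [6] handle other violations of faithfulness, including violations of composition. Their correctness rests on an assumed bound on the size of separators.

### 3.3 Algorithms for Directed Graphs

Spirtes [14] and Kocaoglu [4] study what low-order tests reveal about a causal graph when those tests are assumed faithful. We use the graph of [4] only as a candidate, which is then verified. We also remove variables one at a time, an idea used in recursive causal discovery [1].

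To our knowledge, it was not known which order is needed to determine a MB when the tests of higher order may be unfaithful.

## 4 Relaxing Faithfulness while Keeping Data Efficiency

This section addresses the first question. SepMB receives $T$ and the largest order $q$ that may be used. It either returns $MB(T)$ or reports that it is undecided. It relies on the functions GetCut, GetMAG and Decide, which share the parameter $q$.

For a UG $K$, let $K-TX$ be $K$ without the edge between $T$ and $X$, if there is one. Let $\kappa_K(T,X)$ be the least size of a set that separates $T$ and $X$ in $K-TX$. Let $\lambda_K(T,X)$ be $\kappa_K(T,X)+1$ if $T$ and $X$ are adjacent, and $\kappa_K(T,X)$ otherwise. By Menger's theorem, this is the largest number of internally disjoint paths between them. We set
$$\lambda=\max_{X\ne T}\lambda_H(T,X).$$
Always $\lambda\le|MB(T)|$. Whatever the size of $MB(T)$, we have $\lambda\le1$ for a tree and $\lambda\le d$ for a polytree with at most $d$ parents per node.

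For $\mathbf S\subseteq\mathbf W$, let $D(\mathbf W,\mathbf S)$ be the UG over $\mathbf W\setminus\mathbf S$ that joins $Y$ and $Y'$ iff $Y\not\perp Y'|\mathbf S$. Let $K_{\mathbf W}$ be the UG that joins two nodes of $\mathbf W$ iff no set of at most $q$ nodes separates them in $H_{\mathbf W}$. Note that $H_{\mathbf W}\subseteq K_{\mathbf W}$. Table 1 shows GetCut, which tries to decide whether $T$ and $X$ are adjacent in $H_{\mathbf W}$.

**Table 1.** GetCut and GetMAG.

```
   GetCut(T, X, W)
1  K = complete graph over W
2  for each S ⊆ W with |S| ≤ q do
3    delete from K the edges between different components of D(W, S)
4  if T and X are non-adjacent in K then return out
5  if κ_K(T, X) ≤ q then return in
6  return undecided

   GetMAG(V)
   /* build a candidate */
1  for each pair Y, Y' in V do
2    look for S ⊆ V with |S| ≤ q and Y ⊥ Y' | S; if none, call the pair adjacent
3  compute M from these adjacencies and sets as in Theorem 3
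4  if this fails or M is not a MAG then return none
   /* verify the candidate */
5  for each pair Y, Y' non-adjacent in M do
6    if GetCut(Y, Y', An(YY')) ≠ out then return none
7  return M
```

**Theorem 6** *Assume that the tests are correct and $p$ is a compositional graphoid.*

*(i) $D(\mathbf W,\mathbf S)$ and $H_{\mathbf W}-\mathbf S$ have the same components. Hence, $K=K_{\mathbf W}$ at line 4 of GetCut.*

*(ii) A set of fewer than $q$ nodes that separates $T$ and $X$ in $H_{\mathbf W}-TX$ also separates them in $K_{\mathbf W}-TX$.*

*(iii) GetCut returns "in" only if $T$ and $X$ are adjacent in $H_{\mathbf W}$, and "out" only if they are not. It returns one of the two if $\lambda_{H_{\mathbf W}}(T,X)\le q$.*

**Proof:** First, we prove (i). By Theorem 1, no edge of $D(\mathbf W,\mathbf S)$ joins two components of $H_{\mathbf W}-\mathbf S$. Conversely, let $\mathbf A$ be a component of $D(\mathbf W,\mathbf S)$ and let $\mathbf B=\mathbf W\setminus\mathbf{AS}$. Composition gives $\mathbf A\perp\mathbf B|\mathbf S$. By weak union, no edge of $H_{\mathbf W}$ joins $\mathbf A$ and $\mathbf B$.

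Second, we prove (ii). Let $\mathbf S$ be the set, let $\mathbf A$ be the component of $T$ in $H_{\mathbf W}-TX-\mathbf S$, and let $\mathbf B=\mathbf W\setminus\mathbf{AS}$. Take $Y\in\mathbf A$ and $Y'\in\mathbf B$. If $Y\ne T$, then $\mathbf ST$ separates them in $H_{\mathbf W}$. If $Y'\ne X$, then $\mathbf SX$ does. So $TX$ is the only edge of $K_{\mathbf W}$ that can join $\mathbf A$ and $\mathbf B$.

Third, we prove (iii). Line 4 is right because $H_{\mathbf W}\subseteq K_{\mathbf W}$. Suppose that line 5 returns although $T$ and $X$ are non-adjacent in $H_{\mathbf W}$. Then $H_{\mathbf W}\subseteq K_{\mathbf W}-TX$, so at most $q$ nodes separate them in $H_{\mathbf W}$, and line 4 would have returned. Finally, let $\lambda_{H_{\mathbf W}}(T,X)\le q$. Line 4 returns if $T$ and $X$ are non-adjacent. Line 5 returns otherwise, by (ii). □

Theorem 1 and the proof of (i) use only the six properties, so they also apply to the separations of a MAG $M$. Consequently,

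(∗) if $M$ is $q$-equivalent to $p$, then $K_{\mathbf W}$ joins two nodes iff no set of at most $q$ nodes separates them in $J_{\mathbf W}$. In particular, $J_{\mathbf W}\subseteq K_{\mathbf W}$.

Separators in the Markov network can be much larger than separators in a DAG. GetMAG gives access to the smaller ones. It builds a MAG as if faithfulness held and then checks the result.

**Theorem 7** *Assume that the tests are correct and $p$ is a compositional graphoid. If GetMAG returns $M$, then every separation of $M$ is an independence in $p$. If $p$ is faithful to a DAG $G$, then GetMAG$(\mathbf U)$ returns a MAG with the same separations as the $q$-closure of $G$.*

**Proof:** First, if line 7 is reached, then Theorem 6 gives $Y\perp Y'|An(YY')\setminus YY'$ for every non-adjacent pair. Theorem 2(iii) proves the first claim.

Second, let $p$ be faithful to $G$. By Theorem 4, line 2 finds the adjacencies of the $q$-closure and valid separating sets for it. By Theorem 3, $M$ has the separations of the $q$-closure, and so is $q$-equivalent to $p$. Let $Y$ and $Y'$ be non-adjacent in $M$ and let $\mathbf A=An(YY')$. By Theorem 2(i), at most $q$ nodes separate them in $J_{\mathbf A}$. By (∗), the pair passes line 6. □

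Table 2 shows Decide and SepMB. They use the following three notions, where $M$ is the output of GetMAG$(\mathbf V)$.

A set $\mathbf W\subseteq\mathbf V$ is *closed* if any two of its nodes that are non-adjacent in $M$ are separated in $M$ by at most $q$ nodes of $\mathbf W$.

A *witness* for $X$ and $\mathbf B$ is a pair $(Y,\mathbf Z)$ with $Y\mathbf Z\subseteq\mathbf V\setminus T$, $|\mathbf Z|\le q$, $Y\notin\mathbf Z$ and $Y\notin\mathbf B\setminus X$, such that

- (a) $\mathbf B$ separates $T$ from $Y\mathbf Z\setminus\mathbf B$ in $M$;
- (b) $Y\perp P|\mathbf Z$ for each $P\in\mathbf B\setminus X\mathbf Z$;
- (c) $Y\not\perp T|\mathbf Z$.

Informally, $Y$ carries information about $T$ that can only pass through $X$.

A node $X\notin\mathbf W$ is *screened* by $\mathbf W$ if $T$ and $X$ lie in different components of $D(\mathbf WX,\mathbf S)$ for some $\mathbf S\subseteq\mathbf W\setminus T$ with $|\mathbf S|\le q$.

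**Table 2.** Decide and SepMB.

```
    Decide(T, X, V)
 1  if GetCut(T, X, V) ≠ undecided then return its answer
 2  M = GetMAG(V); if M = none then return undecided
 3  if T and X are non-adjacent in J_V then return out
    /* marginalize out nodes that cannot affect the answer */
 4  W = V
 5  while some Y ∈ W \ {T, X} is not adjacent to both T and X in J_W
          and W \ {Y} is closed do
 6    W = W \ {Y}
    /* decide in the marginal */
 7  if GetCut(T, X, W) ≠ undecided then return its answer
 8  B = neighbors of T in J_W
 9  if there is a witness for X and B then return in
10  return undecided

    SepMB(T, q)
 1  W = {T}
 2  loop
 3    if every X ∉ W is screened by W and
         Decide(T, X, W) ≠ undecided for every X ∈ W \ {T} then
 4      return {X ∈ W \ {T} : Decide(T, X, W) = in}
 5    if W = U then return undecided
 6    add to W a node of U \ W chosen by any heuristic
```

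**Theorem 8** *Assume that the tests are correct and $p$ is a compositional graphoid. Decide$(T,X,\mathbf V)$ returns "in" only if $T$ and $X$ are adjacent in $H_{\mathbf V}$, and "out" only if they are not.*

**Proof:** Line 1 is right by Theorem 6. After line 2, Theorem 7 gives $H_{\mathbf W}\subseteq J_{\mathbf W}$ for all $\mathbf W\subseteq\mathbf V$, so line 3 is right.

First, we prove that line 6 does not change whether $T$ and $X$ are adjacent in $H_{\mathbf W}$. Let $\mathbf R=\mathbf W\setminus TXY$. By symmetry, assume that $Y$ is not adjacent to $X$ in $J_{\mathbf W}$, so that $X\perp Y|\mathbf RT$. Then $X\perp T|\mathbf RY$ implies $X\perp TY|\mathbf R$ by intersection, and $X\perp T|\mathbf R$ implies the same by contraction. In turn, $X\perp TY|\mathbf R$ implies both statements, so they are equivalent. Hence line 7 is right.

Second, we prove that line 9 is right. Let $(Y,\mathbf Z)$ be a witness, let $\mathbf B'=\mathbf B\setminus X$, and suppose that $T$ and $X$ are non-adjacent in $H_{\mathbf W}$. Then $\mathbf B'$ contains the neighbors of $T$ in $H_{\mathbf W}$, so $T\perp X|\mathbf B'$. With (a), contraction and decomposition give $T\perp(Y\mathbf Z\setminus\mathbf B')|\mathbf B'$. Weak union then gives $T\perp Y|\mathbf B'\mathbf Z$. By (b) and composition, $Y\perp(\mathbf B'\setminus\mathbf Z)|\mathbf Z$. The last two statements yield $Y\perp T|\mathbf Z$, contrary to (c). □

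For each $X\ne T$, fix a smallest set $\mathbf S_X$ that separates $T$ and $X$ in $H-TX$. Let $\mathbf W^*$ consist of $T$, $MB(T)$ and all the sets $\mathbf S_X$. In a tree, one can take $\mathbf W^*=\{T\}\cup MB(T)$.

**Theorem 9** *Assume that the tests are correct and $p$ is a compositional graphoid. Any set returned by SepMB$(T,q)$ is $MB(T)$. If $q\ge\lambda$, then a set is returned, at the latest when $\mathbf W\supseteq\mathbf W^*$. Apart from the heuristic, the algorithm performs at most $n(w+1)^{q+1}$ distinct tests, all of order at most $q$, where $w$ is the final size of $\mathbf W$.*

**Proof:** First, we prove that line 4 returns $MB(T)$. If $X$ is screened, then $T\perp X|\mathbf W\setminus T$ by Theorem 6(i). By composition, $\mathbf W\setminus T$ is a Markov blanket at line 4. By decomposition and contraction, a subset of it is a Markov blanket in $p$ iff it is one in the marginal over $\mathbf W$. So $MB(T)$ consists of the neighbors of $T$ in $H_{\mathbf W}$, and Theorem 8 applies.

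Second, let $q\ge\lambda$ and $\mathbf W\supseteq\mathbf W^*$. If a subset of a set $\mathbf V$ separates two nodes of $\mathbf V$ in $H$, then so does the rest of $\mathbf V$, and they are non-adjacent in $H_{\mathbf V}$. For $X\notin MB(T)$, it follows that $\mathbf S_X$ separates $T$ and $X$ in $H_{\mathbf WX}$. So $X$ is screened or is decided by GetCut. For $X\in MB(T)$, apply the same observation to $\mathbf S_XT$ and $\mathbf S_XX$, as in the proof of Theorem 6(ii). This shows that $\mathbf S_X$ separates $T$ and $X$ in $H_{\mathbf W}-TX$. So $\lambda_{H_{\mathbf W}}(T,X)\le q$ and GetCut decides.

Third, in every test the conditioning set and at least one of the two tested variables lie in the final $\mathbf W$. There are at most $(w+1)^q$ such conditioning sets and at most $nw$ such pairs. □

The running time is $(w+1)^q n^{O(1)}$. As in PCMB, the heuristic affects the cost but not the correctness. A natural choice is the unscreened node most dependent on $T$, if there is an unscreened node.

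In the worst case $w=n$, and an exponent that grows with $\lambda$ is unavoidable even under faithfulness (compare [5]). Let the features form a complete DAG and let $T$ be a childless node with $k\le q$ parents, so that $\lambda=k$. Every test reports dependence unless it conditions on all $k$ parents. A deterministic algorithm of order $q$ may therefore need $\big(\binom{n-1}{k}-1\big)/\binom qk$ tests.

## 5 Approaching the Optimal Order

This section addresses the second question. Let $q^*$ be the least $q$ such that all the compositional graphoids $q$-equivalent to $p$, on any finite state spaces, have the same MB of $T$. An algorithm that sees only test outcomes and is correct for all compositional graphoids must reach order $q^*$ when run on $p$.

Let $G$ be a DAG. For $X\ne T$, let $\mathbf C_X$ be the set of common children of $T$ and $X$, and let $\mathbf A_X=An(TX\mathbf C_X)$. We define $\nu_X$ in three cases.

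1. If $\mathbf C_X\ne\emptyset$, or if $X$ is not adjacent to $T$, then $\nu_X=\kappa_{G[\mathbf A_X]^m}(T,X)$.
2. If $\mathbf C_X=\emptyset$ and $X$ is a child of $T$, then $\nu_X=0$.
3. If $\mathbf C_X=\emptyset$ and $X$ is a parent of $T$, then $\nu_X$ is the least $|\mathbf Z|$ over all instruments for $X$. An *instrument* is a pair $(Y,\mathbf Z)$ with $Y\mathbf Z\subseteq ND(T)$, $Y\notin\mathbf Z$ and $Y\notin Pa(T)\setminus X$, such that $\mathbf Z$ separates $Y$ from each node of $Pa(T)\setminus X\mathbf Z$ but not from $T$. The pair $(X,Pa(T)\setminus X)$ is always an instrument.

We set $\nu=\max_{X\neq T}\nu_X$. If no node has more than $d$ parents, then $\nu_X\le d$ whenever $\mathbf C_X=\emptyset$. So only the nodes that share a child with $T$ can raise $\nu$ above $d$.

### 5.1 Upper Bound

**Theorem 10** *Assume that the tests are correct and $p$ is faithful to a DAG $G$. If $q\ge\nu+1$, then SepMB$(T,q)$ returns $MB(T)$.*

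**Proof:** By Theorem 9, it suffices to show that Decide$(T,X,\mathbf U)$ is never undecided. Decide uses only the adjacencies and separations of $M$. By Theorem 7, we may therefore take $M$ to be the $q$-closure of $G$.

First, we prove that $M$ and $G$ have the same edges at $T$, and the same edges with an arrowhead at a child of $T$. Let $X$ be non-adjacent to $T$ in $G$. The set $An(TX)$ contains no common child, so $G[An(TX)]^m$ is a subgraph of $G[\mathbf A_X]^m-TX$. Thus at most $\nu_X$ nodes separate $T$ and $X$ in $G$, and they are non-adjacent in $M$.

Now let $C$ be a child of $T$. If $C$ has another parent $X$, then $C$ and its remaining parents are common neighbors of $T$ and $X$ in $G[\mathbf A_X]^m$. Hence $|Pa(C)|\le\nu_X+1\le q$. Otherwise, $|Pa(C)|=1\le q$. Since $Pa(C)$ separates $C$ from its other non-descendants, $M$ has no new arrowhead at $C$. It follows that the neighbors of $T$ in $J_{\mathbf U}=M^m$ are exactly $MB(T)$. So every $X\notin MB(T)$ is decided by line 3 at the latest. From now on, let $X\in MB(T)$.

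Second, we prove that if $\mathbf W$ is closed, then the separations of $M$ within $\mathbf W$ are those of $M[\mathbf W]$. A subset of $\mathbf W$ that separates two nodes in $M$ also separates them in $M[\mathbf W]$, so $M[\mathbf W]$ is a MAG. It has the same adjacencies as the MAG over $\mathbf W$ given by Theorem 2(ii), and the two share a separating set for each non-adjacent pair. Theorem 3 gives the claim. Since $\mathbf U$ is closed, we have $J_{\mathbf W}=M[\mathbf W]^m$ throughout the loop at lines 5-6.

Third, we prove that the loop ends with $\mathbf W\subseteq\mathbf A_X$, whichever nodes it removes. Otherwise, let $Y$ be the last node of $\mathbf W\setminus\mathbf A_X$ in a topological order of $G$. As $\mathbf A_X$ is ancestral, $Y$ has no child in $M[\mathbf W]$. A separating set in $M[\mathbf W]$ can be restricted to the ancestors, in $M[\mathbf W]$, of the separated pair. So $\mathbf W\setminus Y$ is closed.

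Suppose that $Y$ is adjacent to $T$ in $M[\mathbf W]^m$. Since $Y$ has no child there, the first step shows that it is a child of $T$. Its neighbors in $M[\mathbf W]^m$ are then among its parents in $G$. These do not include $X$, because $Y\notin\mathbf C_X$. Thus $Y$ satisfies line 5, and the loop has not ended.

Fourth, we prove that line 7 decides in cases 1 and 2. In these cases, a set $\mathbf S$ with $|\mathbf S|<q$ separates $T$ and $X$ in $G[\mathbf A_X]^m-TX$. In case 1 this holds by definition, and in case 2 we take $\mathbf S=Pa(X)\setminus T$. By faithfulness, $G[\mathbf A_X]^m=H_{\mathbf A_X}$. By Theorem 6(ii), $\mathbf S$ separates $T$ and $X$ in $K_{\mathbf A_X}-TX$. By the previous steps and (∗),
$$H_{\mathbf W}\subseteq J_{\mathbf W}=M[\mathbf W]^m\subseteq M[\mathbf A_X]^m=J_{\mathbf A_X}\subseteq K_{\mathbf A_X}.$$
So $\mathbf S\cap\mathbf W$ separates $T$ and $X$ in $H_{\mathbf W}-TX$, and Theorem 6(iii) applies.

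Fifth, we prove that a witness exists in case 3. Every other parent of $T$ is adjacent to both $T$ and $X$ in $M[\mathbf W]^m$, so it is never removed. At the end $\mathbf W\subseteq An(T)$, and therefore $\mathbf B=Pa(T)$. In the moral graph of $M[ND(T)\cup\{T\}]$, the neighbors of $T$ are its parents. Hence $\mathbf B$ separates $T$ from $ND(T)\setminus\mathbf B$ in $M$. An instrument with $|\mathbf Z|=\nu_X$ is then a witness. □

### 5.2 Lower Bound

The main step is to remove from the MB any node that shares a child with $T$, while preserving composition and controlling every independence that is created.

**Theorem 11** *Let $T$ and $X$ have a non-empty set $\mathbf C$ of common children in a DAG $G$. There is a strictly positive compositional graphoid $p_0$ that factorizes according to $G$ and has the following property. The statement $Y\perp Y'|\mathbf Z$ holds iff $\mathbf Z$ separates $Y$ and $Y'$ in*
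$$R=\begin{cases}G[An(YY'\mathbf Z)]^m-TX&\text{if }\mathbf C\subseteq\mathbf Z,\\ G[An(YY'\mathbf Z)]^m&\text{otherwise.}\end{cases}$$

**Proof:** Call a distribution *admissible* if it is strictly positive, factorizes according to $G$, and satisfies $T\perp X|\mathbf U\setminus TX$.

First, we prove that every admissible distribution has the stated independencies. If $\mathbf C\not\subseteq\mathbf Z$, they are separations of $G$. Now let $\mathbf A\supseteq\mathbf C$ be ancestral. Then
$$p(\mathbf A)=p(\mathbf U)\Big/\prod_{V\notin\mathbf A}p(V|Pa(V)).$$
The numerator is a function without $T$ times a function without $X$. No factor of the denominator involves both. Fixing the variables outside $\mathbf A$ shows that $T\perp X|\mathbf A\setminus TX$. Hence
$$H_{\mathbf A}\subseteq G[\mathbf A]^m-TX,\tag{1}$$
and Theorem 1 applies.

Second, fix $Y,Y',\mathbf Z$ such that $\mathbf Z$ does not separate $Y$ and $Y'$ in $R$. We construct an admissible distribution for this triple. Let $\mathbf O=YY'\mathbf Z$, and let $\pi$ be a shortest path from $Y$ to $Y'$ in $R-\mathbf Z$. Choose $C\in\mathbf C$, outside $\mathbf O$ if possible. If $\mathbf C\subseteq\mathbf O$, then $\pi$ does not use the edge $TX$. Indeed, either the edge has been deleted, or an end of $\pi$ is a common child and so is adjacent to both $T$ and $X$.

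Each node will be a vector of signs, i.e. variables with values $\pm1$. Each sign $s$ is drawn with probability $e^{sh}/(2\cosh h)$, where its *field* $h$ is a linear combination of earlier signs of the same node or of its parents. This ensures strict positivity and the factorization. The signs are as follows.

- Each node $V$ of $\pi$ gets a sign $\sigma_V$ with field $0$.
- For each edge $e=VV'$ of $\pi$, choose $Q_e\in An(\mathbf O)$ with $V,V'\in\{Q_e\}\cup Pa(Q_e)$. It gets a sign $\varepsilon_e$ with field $\sigma_V+\sigma_{V'}$.
- For each such $e$, choose a directed path from $Q_e$ to $\mathbf O$ that meets $\mathbf O$ only at its last node. Each node after $Q_e$ gets a sign whose field is the preceding sign, starting from $\varepsilon_e$. Call the last sign $\varepsilon_e^*$, with $\varepsilon_e^*=\varepsilon_e$ if $Q_e\in\mathbf O$. If $\mathbf C\subseteq\mathbf O$, we require a path that reaches $T$ or $X$ before $\mathbf O$ to go from there directly to $C$.

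Since $\log\cosh(u(s+s'))=\frac12(1+ss')\log\cosh2u$, the logarithm of the joint probability is a quadratic polynomial in the signs. Consider each non-zero term $\beta\tau\xi$ in which $\tau$ belongs to $T$ and $\xi$ to $X$. For each of them, give $C$ a new sign $\gamma$ with field $u(\tau+\operatorname{sgn}(\beta)\xi)$, where $\cosh2u=e^{2|\beta|}$. Its normalizing factor cancels the term. No term now involves both $T$ and $X$, so the distribution is admissible.

Third, we prove that $Y\not\perp Y'|\mathbf Z$ in this distribution. By weak union, it suffices to show that $\sigma_Y$ and $\sigma_{Y'}$ are dependent given the other signs of $\mathbf O$. These are the signs $\varepsilon_e^*$ and, if $C\in\mathbf O$, the signs $\gamma$.

If $C\notin\mathbf O$, the signs $\gamma$ sum out. If $C\in\mathbf O$, then $\mathbf C\subseteq\mathbf O$, so neither $\pi$ nor the directed paths step between $T$ and $X$. Every cancelled term is then of the form $\sigma_V\varepsilon_e$, with $V$ an end of $e$ and $\{V,Q_e\}=\{T,X\}$. There is at most one such term for each $e$.

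In both cases, the conditional law of the signs $\sigma_V$ is proportional to a product of likelihoods $\phi_e(\sigma_V,\sigma_{V'})$ along $\pi$. If no observed $\gamma$ is attached to $e$, then
$$\phi_e=\tfrac12\big(1+\theta\,\varepsilon_e^*(\sigma_V+\sigma_{V'})\big)$$
for some $\theta>0$. As a $2\times2$ matrix, this has determinant $-\theta^2$. Otherwise, the probability of $(\varepsilon_e,\gamma)$ given $\sigma_V,\sigma_{V'}$ is a constant times
$$\frac{\exp(\varepsilon_e\sigma_{V'}+u\gamma\varepsilon_e+u\gamma\sigma_V)}{\cosh(\sigma_V+\sigma_{V'})}.$$
Multiplying by $p(\varepsilon_e^*|\varepsilon_e)$ and summing over $\varepsilon_e$ gives $\phi_e=a(\sigma_V)b(\sigma_{V'})/\cosh(\sigma_V+\sigma_{V'})$ with $a,b>0$. This matrix is also non-singular. The conditional table of $(\sigma_Y,\sigma_{Y'})$ is proportional to the product of the matrices. It therefore has rank two, which proves the dependence.

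Let $p_0$ be the product of independent copies of these constructions, one for each triple, with each node holding all its signs from all the copies. Give each node one more independent uniform sign, so that it has at least two states. Then $p_0$ is admissible. An independence holds in such a product iff it holds in every copy. So $p_0$ has exactly the stated independencies.

Fourth, we prove composition. Let $Y\perp V|\mathbf Z$ and $Y\perp V'|\mathbf Z$ in $p_0$. If $\mathbf C\not\subseteq\mathbf Z$, both are separations of $G$, so $Y\perp VV'|\mathbf Z$. Let $\mathbf C\subseteq\mathbf Z$. Put $\mathbf A=An(Y\mathbf Z)$, which contains $T$ and $X$. Let $\mathbf L$ be the component of $Y$ in $G[\mathbf A]^m-TX-\mathbf Z$. The two independencies imply $V,V'\notin\mathbf L$.

No node of $An(V)\setminus\mathbf A$ has a parent in $\mathbf L$. Otherwise, a directed path from that node to $V$ would stay outside $\mathbf A$, and would connect $Y$ to $V$ in $G[An(YV\mathbf Z)]^m-TX-\mathbf Z$. The same holds for $V'$. So enlarging $\mathbf A$ to $An(YVV'\mathbf Z)$ adds no moral edge at a node of $\mathbf L$, and $\mathbf L$ remains a component. By (1) and Theorem 1, $Y\perp VV'|\mathbf Z$. □

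We call $p$ *$q$-ambiguous* if there are a node $X$ and strictly positive compositional graphoids $p_0,p_1,\ldots$ on a common state space such that

- every $p_k$ is $q$-equivalent to $p$;
- $p_k\to p_0$ as $k\to\infty$;
- $X$ is in the MB of $T$ under $p_k$ for all $k\ge1$, but not under $p_0$.

This implies $q<q^*$.

**Theorem 12** *(i) If $p$ is faithful to a DAG $G$ and $q<\nu$, then $p$ is $q$-ambiguous.*

*(ii) If $p$ is faithful to a UG and SepMB$(T,q)$, run with correct tests, is undecided, then $p$ is $q$-ambiguous.*

**Proof:** For (i), fix $X$ with $q<\nu_X$. There are three possibilities.

First, let $\mathbf C_X\ne\emptyset$, and take $p_0$ from Theorem 11. Let $\mathbf C_X\subseteq\mathbf Z$ and $|\mathbf Z|\le q$. Either $\mathbf Z$ contains $T$ or $X$, or these nodes are connected in $G[\mathbf A_X]^m-TX-\mathbf Z$. Since $\mathbf A_X\subseteq An(\mathbf Z)$, deleting $TX$ does not change the components of $G[An(YY'\mathbf Z)]^m-\mathbf Z$. So $p_0$ is $q$-equivalent to $G$. The node $X$ is not in the MB under $p_0$. It is in the MB under the faithful approximations $p_k$ given by Theorem 5(i).

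Second, let $\mathbf C_X=\emptyset$ and let $X$ be non-adjacent to $T$. By Theorem 2(i), no set of at most $q$ nodes separates them, so they are adjacent in the $q$-closure $M$. Replace each bidirected edge of $M$ by a hidden binary common parent. The resulting DAG $G'$ contains $G$, and its separations within $\mathbf U$ are those of $M$ [11].

Let $p_0$ be strictly positive and faithful to $G$. Extended with independent uniform hidden variables, it factorizes according to $G'$. By Theorem 5(i), the extension is a limit of strictly positive distributions faithful to $G'$. Their marginals $p_k$ are faithful to $M$, and hence $q$-equivalent to $G$. The node $X$ is in the MB under $p_k$ but not under $p_0$.

Third, let $\mathbf C_X=\emptyset$ and $X\in Pa(T)$. Let $G'$ be $G$ without $X\to T$. We claim that $G'$ is $q$-equivalent to $G$. Let $|\mathbf Z|\le q$. Among the open walks in $G$ between two given nodes, take one that uses the edge as few times as possible. Suppose that it uses the edge, and direct the walk so that some step goes from $X$ to $T$.

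Take the longest subwalk within $ND(T)$ that ends at this occurrence of $X$, and let $Y$ be its first node. Every edge between $ND(T)$ and its complement points away from $ND(T)$. So $Y$ either starts the walk or has a tail on the preceding edge. In both cases $Y\notin\mathbf Z$.

Let $\mathbf Z'=\mathbf Z\cap ND(T)$. The subwalk followed by $X\to T$ is open given $\mathbf Z'$, but $(Y,\mathbf Z')$ is not an instrument because $|\mathbf Z'|<\nu_X$. So there is a walk, possibly of length zero, from $Y$ to some $P\in Pa(T)\setminus X\mathbf Z'$ that is open given $\mathbf Z'$. It lies in $An(YP\mathbf Z')\subseteq ND(T)$, and is thus open given $\mathbf Z$.

Substitute this walk and $P\to T$ for the subwalk and $X\to T$. Neither $Y$ nor $P$ becomes a collider at the junctions, and $T$ keeps its status. The new walk is open and uses the edge fewer times, a contradiction. This proves the claim. Take $p_0$ strictly positive and faithful to $G'$, and approximate it by distributions faithful to $G$. Since $\mathbf C_X=\emptyset$, the node $X$ is not in the MB under $p_0$.

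For (ii), the UG is $H$, and GetCut$(T,X,\mathbf U)$ is undecided for some $X$. So $K=K_{\mathbf U}$ has the edge $TX$ and $\kappa_K(T,X)>q$. Let $|\mathbf S|\le q$. By the definition of $K$, the graphs $H-\mathbf S$ and $K-\mathbf S$ have the same components. Deleting $TX$ does not change them, because $\kappa_K(T,X)>q$. Thus $H$, $K$ and $K-TX$ are $q$-equivalent. Apply Theorem 5(ii) to $K$ and let $\beta_{TX}$ tend to zero. □

We can now state the main result.

**Theorem 13** *Assume that the tests are correct and $p$ is a compositional graphoid. Run SepMB$(T,q)$ for $q=0,1,2,\ldots$ until it returns a set, and let $\hat q$ be the last value used. Then:*

*(i) The output is $MB(T)$, no test has order above $\hat q$, and $q^*\le\hat q\le\lambda$.*

*(ii) If $p$ is faithful to a UG, then $\hat q=q^*$.*

*(iii) If $p$ is faithful to a DAG, then $\nu\le q^*\le\hat q\le\nu+1$.*

**Proof:** Theorem 9 gives the output and the bound $\hat q\le\lambda$. With the same choices at line 6, the last run is also a valid run for any compositional graphoid that is $\hat q$-equivalent to $p$. All these distributions therefore have the same MB, so $q^*\le\hat q$. Part (ii) follows from Theorem 12(ii). Part (iii) follows from Theorems 10 and 12(i). □

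Theorem 12 also limits algorithms that inspect the data directly. Conditional mutual information is continuous, so all the dependencies of order at most $q$ remain bounded away from zero along the sequence $p_k$. Yet, for any fixed sample size, the law of a sample from $p_k$ tends to that of a sample from $p_0$. Any algorithm thus has worst-case error probability at least $1/2$ over the sequence. Hence, no sample size that depends only on $n$, the state spaces and the strength of these dependencies can suffice.

## 6 Dropping the Intersection Property

This section addresses the third question. We show that no test-based algorithm can be both correct under composition alone and data efficient in the sense of [10].

Let $m\ge2$ be even and $n=m+2$. Let $G$ consist of the path $Y_1\to\cdots\to Y_m$, a further node $X$, and edges from $T$ to all these nodes. No node has more than two parents, every non-adjacent pair is separated by at most two nodes, and $\lambda\le3$.

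**Theorem 14** *There is a distribution $p_0$ over binary variables that satisfies composition, is $(n-3)$-equivalent to $G$, and shares no MB of $T$ with any distribution faithful to $G$. Hence, an algorithm that sees only test outcomes and is correct under composition must perform a test of order $n-2$ on every distribution faithful to $G$.*

**Proof:** For $y\in\{0,1\}^m$, put $y_0=1$ and $y_{m+1}=0$. Say that $y$ has a *descent* at $i\in\{0,\ldots,m\}$ if $y_i=1$ and $y_{i+1}=0$. For $t\in\{0,1\}$, let $\Omega_t$ contain the words whose descents all have the parity of $t$. Every word has a descent, so $\Omega_0$ and $\Omega_1$ are disjoint. Consider the distributions
$$p_0(t,x,y)\propto\mathbf 1[y\in\Omega_t]\;w_0(t,x)\prod_{i=1}^{m-1}w_i(t,y_i,y_{i+1})$$
with positive weights.

The indicator is a product of functions of $(t,y_i,y_{i+1})$, so $p_0$ factorizes over the cliques of the skeleton of $G$. The parents of each node of $G$ are adjacent, so $G$ and its skeleton have the same separations. These are therefore independencies in $p_0$. Moreover, $T$ is a function of $\mathbf Y=\{Y_1,\ldots,Y_m\}$, so $T\perp X|\mathbf Y$.

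First, we prove that the weights can be chosen so that no other statement $V\perp V'|\mathbf Z$ holds. Each statement is a system of polynomial equations in the weights, and there are finitely many statements. So it suffices to violate each one separately, and non-negative weights may be used for this. We select two points that agree on $\mathbf Z$ and differ at both $V$ and $V'$.

Suppose that $T\notin\mathbf Z$. Weights in $\{0,1\}$ can select any one point for each value of $t$. We give the two points the same $x$ if $X\in\mathbf Z$, and different values otherwise. Let $b^i=1^i0^{m-i}$, whose only descent is at $i$.

- If at most one of $V,V'$ is in $\mathbf Y$, use the words $b^{i-1}$ and $b^i$. Here $Y_i$ is that variable if there is one, and otherwise any variable of $\mathbf Y\setminus\mathbf Z$.
- If $V=Y_i$ and $V'=Y_j$ with $i<j$, start from the same two words. In the one whose descent has the parity of $j$, change position $j$ to $1$. This only adds a descent at $j$. The two words still lie in different sets $\Omega_t$, and they differ exactly at $i$ and $j$.

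Suppose that $T\in\mathbf Z$. A pair that is not separated is then $Y_i,Y_j$, with $i<j$ and no node of $\mathbf Z$ between them on the path. The set $\Omega_0$ is given by $y_1\le y_2,\ y_3\le y_4,\ldots,y_{m-1}\le y_m$. Outside $[i,j]$, put $0$ in the odd positions and $1$ in the even ones. Inside $[i,j]$, put either all zeros or all ones. Both words are in $\Omega_0$. Weights in $\{0,1\}$ can select exactly these two words, with $t=x=0$.

Second, we prove composition for such weights. In $V\perp V'|\mathbf Z$ and $V\perp V''|\mathbf Z$ with $V'\ne V''$, we have $|\mathbf Z|\le n-3$. So both are separations of $G$, and therefore $V\perp V'V''|\mathbf Z$.

Third, $\mathbf Y$ is a Markov blanket under $p_0$, so $X\mathbf Y$ is not a MB. Under a distribution faithful to $G$, it is the only MB. The two distributions are told apart only by the test of $T\perp X|\mathbf Y$, which has order $n-2$. □

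## 7 Discussion

We have studied the problem, left open in [10], of learning MBs with low-order tests under the composition property. With composition alone this is impossible, even for sparse binary networks. It becomes possible when intersection is added, e.g. when the distribution is strictly positive. SepMB then returns the MB under a strictly weaker assumption than PCMB. Its order is optimal on every distribution faithful to a UG, and within one of optimal on every distribution faithful to a DAG.

The parameter $\nu$ also shows what is gained by assuming faithfulness. Consider the DAG that consists of two roots $T$ and $X$ and $m$ common children. Tests of order two suffice for PCMB, but $\nu=m$. Tests of lower order cannot rule out that the $m$ interactions between $T$ and $X$ cancel, and PCMB simply assumes that they do not.

Our results are theoretical, and we have not evaluated SepMB on data. As in [10], we assume correct tests and measure data efficiency by their order. Since finitely many tests are performed, consistent tests make the algorithm consistent. The sample size it requires also depends on the strength of the dependencies, and its cost on very large databases depends on how small the heuristic keeps the working set. The lower bound in Section 5 allows the state spaces to grow, whereas that in Section 6 holds for binary variables.

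Two questions remain open. One is to decide for each DAG whether $q^*$ is $\nu$ or $\nu+1$. The other is to determine $q^*$ for distributions faithful to a general MAG. There SepMB is correct and needs order at most $\lambda$, but we have not proved it optimal.
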